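# The Particle Threshold of Approximate Bayesian Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian Fusion (ABF) combines $C$ subposteriors on $\mathbb R^d$ by propagating $N$ weighted particles along a coalescing diffusion. Its existing analysis treats $N$ as infinite, and its tuning rules keep each individual reweighting mild. We ask how many particles it needs before it improves on a simple average of the subposterior draws, and how many before it returns the posterior. For Gaussian subposteriors, a vanishing step size and a diverging coalescence time, we find a sharp threshold $N=e^{\alpha_*d+o(d)}$ with an explicit exponent. For identical subposteriors, $e^{\alpha_*d}=(4/e)^{Cd/4}$. Above the threshold the algorithm is consistent. Below it the fused sample is overdispersed, and its total variation distance from the posterior tends to one. With $e^{\alpha d}$ particles the variance is too large by a factor of order $\alpha^{-1/2}$. For general subposteriors, a fixed coalescence time and subexponentially many particles, the output behaves like a consensus average with added noise.

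## 1. Introduction

When data are divided into shards, each shard can be analysed on its own, and the resulting subposteriors $f_1,\dots,f_C$ must then be combined into the posterior $f\propto\prod_c f_c$. The available methods trade accuracy against cost.

Among the cheapest is Consensus Monte Carlo (Scott et al., 2016), which averages subposterior draws and is exact for Gaussians. Fusion methods (Dai et al., 2019, 2023; Chan et al., 2023) instead join the draws by Brownian bridges, and correct their common endpoint with a path weight. Pagani, Johansen and Roberts (2026) introduced Approximate Bayesian Fusion, in which this weight is computed by the trapezium rule, and bounded the resulting bias.

Bayesian Fusion and ABF are implemented by sequential Monte Carlo (SMC). Their tuning rules prevent weight degeneracy at each step, using polynomially many steps in $d$. For tempered SMC samplers, such control does give stability in high dimension (Beskos et al., 2014).

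Other particle methods suggest a less favourable outcome. A single importance sampling step needs a sample size exponential in a relative entropy (Bengtsson et al., 2008; Chatterjee and Diaconis, 2018). With many small steps, Surace et al. (2019) argued that resampling does not rescue a continuous-time particle filter. Nemec (2010) proposed a cost at least exponential in the square root of the system size for diffusion Monte Carlo. Both studies rest on heuristics and simulation. The rigorous results of Caffarel et al. (2024) for the harmonic oscillator concern a fixed dimension.

To our knowledge, no lower bound is known on the number of particles that fusion requires. A one-step argument cannot provide one, because every step may have nearly equal weights. Nor is it enough to show that paths or normalising constants are badly estimated: fusion returns only an endpoint, and could forget its earlier errors.

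The contributions of this article are:

1. **A sharp threshold.** For Gaussian subposteriors with a common covariance, we determine the exponential growth rate of $N$ at which the fused sample becomes correct (Theorem 1).
2. **The error below the threshold.** The output is always too dispersed, and we identify the order of the inflation (Theorem 1).
3. **Reduction to consensus.** For subposteriors that need be neither Gaussian nor of product form, subexponentially many particles cannot move the output away from the typical set of the unweighted proposal (Theorem 2).

The proofs use three earlier ideas. The upper bound adapts the truncation argument of Chatterjee and Diaconis (2018). The lower bound uses the fact that a branching population can follow a path only if the path is populated at every intermediate time (Berestycki et al., 2015; Champagnat et al., 2026). Those works treat independent branching, whereas our particles compete through the normalisation of their weights. Finally, the order $\alpha^{-1/2}$ reflects the cube-root dependence of the speed of adaptation on $\log N$, known from population genetics (see Roberts and Schweinsberg, 2021).

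Section 2 reviews ABF, Section 3 states the results, Section 4 relates them to the published tuning rules, and Section 5 concludes. The proofs are in Appendix A.

## 2. Approximate Bayesian Fusion

### 2.1 The coalescing diffusion

Write a state $\theta=(\theta^{(1)},\dots,\theta^{(C)})\in\mathbb R^{Cd}$ as $U+V$, where $U=(\bar\theta,\dots,\bar\theta)$ repeats the average across shards and $V=\Pi\theta$ is the orthogonal remainder. The proposal $\mathbb P$ is the law of

$$\mathrm d\theta_t=-\frac{V_t}{T-t}\,\mathrm dt+\mathrm dW_t,\qquad 0\le t\le T .$$

Thus $U$ is a Brownian motion and $V$ is an independent Brownian bridge to zero. The rejection sampler of Pagani et al. (2026) supplies the initial distribution

$$\eta_0(\theta)\propto e^{-\|V\|^2/(2T)}\prod_c f_c(\theta^{(c)}).$$

The potential is

$$\varphi(\theta)=\frac12\sum_c\Big(\|\nabla\log f_c\|^2+\operatorname{tr}\nabla^2\log f_c\Big)(\theta^{(c)}).$$

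On the mesh $t_j=j\Delta$, with $n\Delta=T$, the weights are

$$w_j=\exp\Big\{-\tfrac\Delta2\big(\varphi(\theta_{t_{j-1}})+\varphi(\theta_{t_j})\big)\Big\},\qquad w_{a,b}=\prod_{a<j\le b}w_j .$$

The approximate fusion measure $\mathbb F_\Delta$ is the proposal started from $\eta_0$ and reweighted by $w_{0,n}$. We write $f_\Delta$ for the law of $\bar\theta_T$ under it.

### 2.2 The particle system

We start from $N\ge2$ independent draws from $\eta_0$. At each step the particles are propagated independently, weighted by $w_j$, and resampled. The *fused sample* $Y$ is the value of $\bar\theta_T$ for a uniformly chosen final particle.

For the analysis, each particle carries its continuous ancestral path, which we call its *line*. We write $\theta^{j,i}$ for the line of particle $i$ after step $j$, and $\theta^\star$ for the line of $Y$. Let $\bar w_j$ be the average weight at step $j$, and let $Z_{a,b}=\prod_{a<j\le b}\bar w_j$.

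## 3. The number of particles

Throughout, $C\ge2$ is fixed and $d\to\infty$. The parameters $N$, $T$ and $\Delta$ may depend on $d$. We abbreviate "with probability tending to one" to *whp*.

**Assumption 1 (Resampling).** The resampling scheme depends only on the normalised weights $W_i$. Its offspring numbers $O_i$ sum to $N$, have means $NW_i$, and satisfy $\operatorname{Var}(\sum_iO_ig_i)\le N\sum_iW_ig_i^2$ for all real $g_i$.

This holds for multinomial, residual and stratified resampling (Douc et al., 2005).

**Assumption 2 (Mesh).** $\Delta\to0$, $d\Delta/\log d\to\infty$, and $T$ is at most polynomial in $d$.

**Assumption 3 (Gaussian subposteriors).** $T\to\infty$ and $f_c=\mathcal N(\mu^{(c)},I_d)$, where $\sum_c\mu^{(c)}=0$ and $\sum_c\|\mu^{(c)}\|^2=\kappa^2d$ for a fixed $\kappa\ge0$.

Centring the means loses no generality, and preconditioning reduces any common covariance to the identity. Section 4 shows that the conditions on $\Delta$ and $T$ contain the recommended scalings. The posterior is $f=\mathcal N(0,I_d/C)$, so the *inflation factor*

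$$\mathcal V=C\|Y\|^2/d$$

would tend to one for an exact sample.

**Definition 1 (Critical exponent).** Let $\psi(x)=\frac12(x-1-\log x)$, and set $\alpha_*=\sup_{r>0}H(r)$, where

$$H(r)=\psi\Big(\frac{1+e^{-2r}}2\Big)+(C-1)\,\psi\Big(\frac{(1+r)(1-e^{-2r})}{2r}\Big)+\kappa^2\,\frac{\big(1-(1+r)e^{-r}\big)^2}{2r(1+r)} .$$

Theorem 1 is the main result of this work.

**Theorem 1 (Particle threshold).** *Let Assumptions 1–3 hold, and let $d^{-1}\log N\to\alpha$.*

*(a) If $\alpha>\alpha_*$, then for any functions $g_d:\mathbb R^d\to[0,1]$, the average of $g_d$ over the final particles differs from $f_\Delta(g_d)$ by a quantity tending to zero in probability. If also $d\Delta^4\to0$, then $\|\operatorname{Law}(Y)-f\|_{TV}\to0$.*

*(b) If $0<\alpha<\alpha_*$, there are $\delta>0$ and a constant $K=K(C,\kappa)$ such that whp*

$$\max\{1+\delta,\;K^{-1}\alpha^{-1/2}\}\le\mathcal V\le K\alpha^{-1/2}.$$

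*(c) If $\alpha=0$, then $\mathcal V\to\infty$ in probability.*

*In cases (b) and (c), $\|\operatorname{Law}(Y)-f\|_{TV}\to1$.*

*Proof.* See Sections A.3, A.5 and A.7. The last assertion follows because $C\|y\|^2/d\to1$ in probability under $f$. ∎

**Remark 1.** Both arguments of $\psi$ in Definition 1 decrease from $1$ to $1/2$. For the second, this follows from $e^{2r}>1+2r+2r^2$. Hence

$$\alpha_*\ge C\psi(1/2)=\tfrac C4\log(4/e)\approx0.0966\,C,$$

with equality when $\kappa=0$. Taking $r=2$ also gives $\alpha_*\ge0.029\,\kappa^2$.

To leading order, $dH(r)$ is the relative entropy of the marginal of $\mathbb F_\Delta$ at time $T-r$ with respect to the SMC target at that time. For large $r$ the particles target $\prod_cf_c$, but the ancestors of a correct fused sample have density proportional to $\prod_cf_c^2$. The work in part (b) is to show that a shortage of these ancestors cannot be repaired later.

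For general subposteriors we use the following condition in place of Assumption 3.

**Assumption 4 (Growth).** For a constant $K$, we have $\|\nabla\varphi(\theta)\|\le K(\sqrt d+\|\theta\|)$ and $N\eta_0(\|\theta\|^2>Kd)\to0$.

Let $\pi_0$ be the law of $\bar\theta_0+\sqrt{T/C}\,\xi$, with $\theta_0\sim\eta_0$ and an independent $\xi\sim\mathcal N(0,I_d)$. This is the consensus average of an accepted tuple plus noise, which ABF would return if it ignored all its path weights.

**Theorem 2 (Reduction to consensus).** *Let Assumptions 1, 2 and 4 hold, with $T$ fixed and $\log N=o(d)$. If $\pi_0(A_d)\le e^{-cd}$ for some $c>0$, then $\Pr(Y\in A_d)\to0$. In particular, if $f_c=g_c^{\otimes d}$ for fixed densities $g_c$, each coordinate of $Y$ converges in law to the one-dimensional marginal of $\pi_0$.*

*Proof.* See Section A.2. ∎

**Remark 2.** The proofs of Theorem 1(b), (c) and Theorem 2 use only that $-\Delta^{-1}\log w_j$ lies between the extreme values of $\varphi$ on the $j$th path segment. These results therefore also hold for exact path integrals.

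## 4. Consequences for tuning

### 4.1 The coalescence time

For the subposteriors of Assumption 3, the rejection sampler accepts with probability

$$(1+1/T)^{-(C-1)d/2}\exp\{-\kappa^2d/(2+2T)\}.$$

A bounded $T$ therefore already has an exponential cost. Holding this probability constant, as Pagani et al. (2026) do, gives $T\asymp d$. The guidance of Dai et al. (2023) gives $T\gtrsim\sqrt d$. Theorem 1 shows that these choices move the exponential cost from the initialisation to the particle population.

### 4.2 The step size

Pagani et al. (2026) approximate the conditional effective sample size ratio of a step by $\exp\{-\Delta^2\operatorname{Var}\varphi\}$. Along the exact intermediate targets $\operatorname{Var}\varphi\asymp d$, so a fixed target ratio corresponds to $\Delta\asymp d^{-1/2}$. Assumption 2 also allows much smaller steps, for which this ratio tends to one. The threshold is the same for all of them.

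### 4.3 Divide-and-conquer fusion

The exponent grows at least linearly in the number of subposteriors fused at once, which supports fusing in pairs. A single pairwise fusion of identical Gaussians still has threshold $(4/e)^{d/2}\approx1.21^d$. Read literally, this is about $60$ for $d=21$, the largest dimension in Pagani et al. (2026), and it passes their largest particle number, $30{,}000$, near $d=53$. These figures omit subexponential factors and are only indicative.

## 5. Conclusion

Controlling the weights of each transition does not make fusion scalable in the dimension. Even for Gaussian subposteriors, on which Consensus Monte Carlo is exact, ABF needs $e^{\alpha_*d+o(d)}$ particles, and below this threshold it overstates the posterior variance.

We have analysed a uniform mesh with resampling at every step. The adaptive mesh, adaptive resampling times and systematic resampling of the published implementation are not covered. Neither are the critical case $\alpha=\alpha_*$ and the limit $C\to\infty$. Since $H$ measures a mismatch between intermediate targets and fusion marginals, twisted targets (Guarniero et al., 2017) are a natural way to try to reduce it.

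## Appendix A. Proofs from Section 3

Constants $K$ do not depend on $d$ and may change from line to line. We write $\mathbb P_{a,x}$ for the proposal started from $x$ at time $t_a$, and $\mathcal F_a$ for the history of the particle system after step $a$. By Assumption 2, $n$ is at most polynomial in $d$. Under Assumption 3 we drop an additive constant and take $\varphi(\theta)=\frac12\|\theta-\mu\|^2$, with $\mu=(\mu^{(1)},\dots,\mu^{(C)})$. Then $w_j\le1$.

Started from $x$ at time $s$, the proposal is $\theta_t=F_{s,t}x+\xi_t$. Here $F_{s,t}$ multiplies the component $V$ by $(T-t)/(T-s)$, and

$$\xi_t=B_t-\Pi\int_s^t\frac{T-t}{(T-u)^2}B_u\,\mathrm du$$

for a Brownian motion $B$ with $B_s=0$. The kernel has mass at most one. Doob's inequality therefore gives, for every vector $z$,

$$\mathbb E\exp\Big\{\sup_{t\le s+h}\frac{\|\xi_t\|^2}{16h}\Big\}\le e^{Kd},\qquad \mathbb P\Big(\sup_{t\le s+h}|\langle z,\xi_t\rangle|>y\|z\|\sqrt h\Big)\le4e^{-y^2/8}.\tag{1}$$

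### A.1 Technical lemmas for the particle system

The first part of the next lemma is the usual unbiasedness property (Del Moral, 2004).

**Lemma 1 (Two moments).** *Condition on $\mathcal F_a$. Let $L\ge0$ be an integrable function of the path on $[t_a,t_b]$, and let $L_j$ be its conditional expectation under the proposal given the path up to $t_j$. Then*

$$\mathcal M_j=Z_{a,j}\sum_i\frac{L_j}{w_{a,j}}(\theta^{j,i})$$

*is a martingale. If constants $\beta_k$ satisfy $L_j\le\beta_kw_{a,k}$ for $a<j\le b$ and $k\in\{j-1,j\}$, then*

$$\Pr\Big(|\mathcal M_b-\mathcal M_a|\ge y,\ \max_{a\le j\le b}\beta_jZ_{a,j}\le\varepsilon\Big)\le2n\varepsilon\mathcal M_a/y^2.$$

*Proof.* Let $\widetilde{\mathcal M}_j=Z_{a,j-1}\sum_iL_j/w_{a,j-1}$, summed over the particles before resampling. Independent propagation gives it conditional mean $\mathcal M_{j-1}$ and variance at most $\beta_{j-1}Z_{a,j-1}\mathcal M_{j-1}$. Given the propagated particles, Assumption 1 gives $\mathcal M_j$ mean $\widetilde{\mathcal M}_j$ and variance at most $\beta_jZ_{a,j}\widetilde{\mathcal M}_j$. Each factor $\beta Z$ is known before the increment that it controls. Stop when it first exceeds $\varepsilon$, sum the variances, and apply Chebyshev's inequality. ∎

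The second lemma says that a region which stays occupied must gain particles at almost the rate prescribed by its weights.

**Lemma 2 (Persistence).** *Condition on $\mathcal F_a$. Let $\varphi\le c$ on a closed set $B$, and let $g_j(x)$ be the $\mathbb P_{j,x}$-probability of staying in $B$ until $t_b$. Put $Q_j=\sum_ig_j(\theta^{j,i}_{t_j})$, so that $Q_b$ counts the particles in $B$. Outside an event of probability $e^{-y}$, the following holds. If some line at step $b$ stays in $B$ on $[t_a,t_b]$ and has $g_j\ge1/2$ for all $a\le j\le b$, then*

$$Z_{a,b}\,Q_b\ge Q_a\exp\{-c(t_b-t_a)-5(b-a)-y\}.$$

*Proof.* If $Q\ge0$ has mean $m$ and variance at most $m$, then

$$\mathbb E[Q^{-1};Q\ge1/2]\le2/m+2\Pr(Q<m/2)\le10/m.$$

Let $\widetilde Q_j$ be the sum of $g_j$ over the propagated particles whose $j$th segment lies in $B$. Its conditional mean is $Q_{j-1}$. Given the propagated particles, $Q_j$ has mean at least $e^{-c\Delta}\widetilde Q_j/\bar w_j$. In both cases the variance is at most the mean. Hence

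$$100^{-(j-a)}e^{-c(t_j-t_a)}\frac{Q_a}{Z_{a,j}Q_j}$$

is a supermartingale, if we set it to zero once some $Q_k$ or $\widetilde Q_k$ falls below $1/2$. The line in the statement prevents this from happening. Markov's inequality completes the proof. ∎

### A.2 Proof of Theorem 2 (Reduction to consensus)

**Proposition 1 (Limit on selection).** *Let Assumptions 1 and 2 and the gradient bound of Assumption 4 hold. Let $T-t_a\to\ell\in(0,\infty)$, and let $v=v_d\ge1$ satisfy $v(\Delta+d^{-1}\log N)\to0$. For any set $A$ of paths on $[t_a,T]$ with $\|\theta_{t_a}\|^2\le vd$,*

$$\Pr(\theta^\star\in A)\le o(1)+e^{o(d)}\Big(\mathbb E\,\frac1N\sum_i\mathbb P_{a,\theta^{a,i}_{t_a}}(A)\Big)^{1/2}.$$

*Proof.* Choose a multiple $h$ of $\Delta$ with $vh\to0$ and $\log N=o(dh)$. Divide $[t_a,T]$ along the mesh into at most $K/h$ blocks of length at most $h$. For a block $[s,s']$, put

$$\varrho=\sup_{s\le t\le s'}\|\theta_t-\theta_s\|+\frac{s'-s}{T-s}\|V_s\|+K_1\sqrt{dh}.$$

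For large $K_1$, (1) shows that a fresh proposal started from any $\theta_t$ in the block moves by at most $\varrho$ before $s'$, with probability at least $1/2$. So $\theta^\star$ satisfies the condition of Lemma 2 for the ball with centre $\theta^\star_s$ and radius $\lceil2\varrho\rceil$.

Apply that lemma to every block, all $N$ possible centres and every integer radius $k$, with $y=\log(Nk^2d^2)$. The exceptional probabilities sum to $o(1)$. The count in Lemma 2 starts at $1/2$ or more and ends at $N$ or less. Thus whp, on every block, the line $\theta^\star$ satisfies

$$\log(w/Z)\le2\log N+K\log d+5h/\Delta+Kh\varrho(\sqrt d+\|\theta_s\|+\varrho),$$

where $w$ and $Z$ are the products over the block. The last term bounds $h$ times the oscillation of $\varphi$ on the ball. We also used $\log k^2\le K\log d+h\varrho^2$. Summing over blocks, and using Assumption 2 and the inequality between arithmetic and geometric means,

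$$\log\frac{w_{a,n}(\theta^\star)}{Z_{a,n}}\le o(d)+\Xi(\theta^\star),\qquad \Xi=K\sqrt{vh}\;h\sum_{\rm blocks}\Big(\frac{\varrho^2}h+\frac{\|\theta_s\|^2}v\Big).\tag{2}$$

Under $\mathbb P_{a,x}$ with $\|x\|^2\le vd$, the Gaussian vector $\frac{s'-s}{T-s}V_s$ has mean of norm at most $Kh\sqrt{vd}$ and covariance at most $hI$. Together with (1), this gives, whenever $vh\le1$,

$$\mathbb E_{a,x}\exp\Big\{\frac1K\Big(\frac{\varrho^2}h+\frac{\|\theta_s\|^2}v\Big)\Big\}\le e^{Kd}.\tag{3}$$

By Jensen's inequality, $\mathbb E_{a,x}e^{2\Xi}\le e^{K\sqrt{vh}\,d}=e^{o(d)}$. By (2) and Lemma 1 with $L=1_Ae^\Xi$,

$$\Pr(\theta^\star\in A)\le o(1)+e^{o(d)}\,\mathbb E\,\frac1N\sum_i\mathbb E_{a,\theta^{a,i}_{t_a}}[1_Ae^\Xi].$$

The Cauchy–Schwarz inequality gives the result. ∎

*Proof of Theorem 2.* Take $a=0$ and a constant $v$ such that whp all initial particles satisfy $\|\theta\|^2\le vd$. Proposition 1 gives $\Pr(Y\in A_d)\le o(1)+e^{o(d)}\pi_0(A_d)^{1/2}$.

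In the product case, $\pi_0=\pi^{\otimes d}$. For bounded $g$, Hoeffding's inequality and the first assertion give $d^{-1}\sum_kg(Y_k)\to\pi(g)$ in probability. The coordinates of $Y$ are exchangeable, so $\mathbb Eg(Y_1)\to\pi(g)$. ∎

### A.3 Proof of Theorem 1(a) (Above the threshold)

**The intermediate targets.** Let $z_j=\mathbb E_{\eta_0}w_{0,j}$, and let $\eta_j$ be the law of $\theta_{t_j}$ reweighted by $w_{0,j}$. Write $r=T-t_j$. Up to time $t_j$, the proposal started from $\eta_0$ has density proportional to $e^{-\|V_{t_j}\|^2/(2r)}$ with respect to independent Brownian motions started from the $f_c$. Gaussian integration gives

$$\eta_j(\theta)\propto e^{-\lambda_j\|\theta-\mu\|^2/2-\|V\|^2/(2r)},\qquad\lambda_0=1,\quad\lambda_{j+1}=\frac{\lambda_j+\Delta/2}{1+\Delta(\lambda_j+\Delta/2)}+\frac\Delta2 .$$

This map is increasing, with fixed point $(1+\Delta^2/4)^{1/2}$, and $\lambda_j$ lies between $1$ and that point. Hence $f_\Delta=\mathcal N(0,I_d/(C\lambda_n))$, and Pinsker's inequality gives $\|f_\Delta-f\|_{TV}\le K\sqrt d\,\Delta^2$.

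Under $\mathbb F_\Delta$, the backward transitions are

$$\theta_{t_j}-\mu\mid\theta_{t_{j+1}}\sim\mathcal N\big(c_j(\theta_{t_{j+1}}-\mu),\,\Delta c_jI\big),\qquad c_j=\frac1{1+\Delta(\lambda_j+\Delta/2)}=1-\Delta+O(\Delta^2).$$

Let $\mathbb F_j$ be the marginal of $\mathbb F_\Delta$ at $t_j$. Under both $\eta_j$ and $\mathbb F_j$, the components $U$ and $V$ are independent isotropic Gaussians, and $U$ is centred. Up to uniform factors $1+O(\Delta)$, their parameters are as follows.

| | variance of $U$ | variance of $V$ | mean of $V$ |
|---|---|---|---|
| $\eta_j$ | $1$ | $r/(1+r)$ | $\mu r/(1+r)$ |
| $\mathbb F_j$ | $(1+e^{-2r})/2$ | $(1-e^{-2r})/2$ | $\mu(1-e^{-r})$ |

Let $D_j=\mathrm d\mathbb F_j/\mathrm d\eta_j$, so that $D_n=1$. For $j<n$, the mean of $\log D_j$ under $\mathbb F_j$ is $dH(r)+o(d)$, uniformly in $j$. In standard Gaussian coordinates, $\log D_j$ is a diagonal quadratic form with bounded coefficients, plus a linear term of norm $O(\sqrt d)$ and a constant. By Bernstein's inequality and a union bound, for each $\epsilon>0$ the event

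$$\mathcal A=\{D_j(\theta_{t_j})\le e^{(\alpha_*+\epsilon)d}\text{ for all }j\}$$

satisfies $\mathbb F_\Delta(\mathcal A)\to1$.

**Truncation.** Choose $\epsilon$ with $\alpha_*+3\epsilon<\alpha$, and apply Lemma 1 to $L=w_{0,n}\,g_d(\bar\theta_T)1_{\mathcal A}/z_n$. Then $L_j\le e^{(\alpha_*+\epsilon)d}w_{0,j}/z_j$. Jensen's inequality gives $z_{j-1}/z_j\le e^{Kd\Delta}$, so we may take $\beta_j=e^{(\alpha_*+2\epsilon)d}/z_j$. Since $\mathbb EZ_{0,j}=z_j$, whp $\beta_jZ_{0,j}\le e^{(\alpha_*+3\epsilon)d}$ for all $j$. Therefore $(\mathcal M_n-\mathcal M_0)/N\to0$ in probability.

The variable $\mathcal M_0/N$ has mean $f_\Delta(g_d)+o(1)$ and variance at most $e^{(\alpha_*+\epsilon)d}/N$. The lines outside $\mathcal A$ contribute a term with mean at most $\mathbb F_\Delta(\mathcal A^c)$. Consequently

$$\frac{Z_{0,n}}{z_n}\cdot\frac1N\sum_ig_d(\bar\theta^{n,i}_T)-f_\Delta(g_d)\to0$$

in probability. Taking $g_d=1$ shows that $Z_{0,n}/z_n\to1$, which proves the first assertion. The sequence $g_d$ was arbitrary, so $\|\operatorname{Law}(Y)-f_\Delta\|_{TV}\to0$. ∎

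### A.4 A technical lemma for long horizons

Below the threshold the particles no longer follow $\eta_j$. We first show that selection still confines them, uniformly over the growing horizon.

**Lemma 3 (Confinement).** *Let Assumptions 1–3 hold, with $\log N\le(\alpha_*+1)d$. Let $\gamma=\gamma_d\in(0,1]$ satisfy $\gamma d\le\log N=O(\gamma d)$ and $\Delta=O(\gamma)$. There is $K=K(C,\kappa)$ such that whp:*

*(i) if $\gamma$ is constant, $Z_{a,b}\ge\exp\{-\gamma d-K\gamma^{-2}d(t_b-t_a)\}$ for all $a\le b\le n$;*

*(ii) $Z_{a,b}\ge\exp\{-\gamma d-K\gamma^{-1/2}d(t_b-t_a)\}$ whenever $t_a\le t_b\le T-1$;*

*(iii) all particles at all mesh times in $[2,T-1]$ satisfy $\|\theta\|^2\le K\gamma^{-1/2}d$.*

*Proof.* Let $c$ be a small constant. Choose a multiple $h$ of $\Delta$, with $h\in[c\gamma/2,c\gamma]$ for (i) and $h\in[c\sqrt\gamma/2,c\sqrt\gamma]$ for (ii). For (ii), consider only times up to $T-1$. Put

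$$\Gamma=\gamma d,\qquad E=\Gamma/(ch^3).$$

Then $\Gamma/\log d\to\infty$, $h/\Delta\to\infty$, $E\ge d/c^4$ and $dh\le c\Gamma/h$. In both cases, convexity gives, for $t-s\le h$,

$$\varphi(F_{s,t}x)\le\varphi(x)+\frac{t-s}{T-s}\,\frac{\kappa^2d}2\le\varphi(x)+Kc\,\Gamma/h.\tag{4}$$

Call $a$ a *record* if $Z_{0,a}e^{Et_a}$ is at least all its earlier values. Call a position $x$ *good* if $\varphi(x)\le E+\Gamma/(10h)$.

**Records have many good particles.** Whp there are at least $N/(2d)$ good particles at every record. For $a=0$ this follows from $\eta_0(\varphi)\le Kd$.

At a record $a\ge1$ we have $\bar w_a\ge e^{-E\Delta}$. The propagated particles with $w_a\ge(1-1/d)\bar w_a$ carry normalised weight at least $1/d$. By Assumption 1, they have at least $N/(2d)$ offspring except with probability $4d/N$. For large $d$, each of their last segments meets $\{\varphi\le E+1\}$. By the strong Markov property, (1) and (4), a given segment meets this set and ends at a position that is not good with probability at most

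$$4\exp\{-c\Gamma h/(K\Delta)\}+\exp\{Kd-\Gamma/(Kh\Delta)\}=o\big(1/(Nn)\big).$$

A union bound proves the claim.

**Good particles create new records.** Start from a good $x$ at $s=t_a$, and let $0<t_b-s\le h$. Add the drift $-\lambda F_{s,t}x$ to the proposal, with $\lambda=4ch$, and let $\mathcal E_t$ be the Girsanov density. The time integral of the squared drift is at most $\lambda^2h\|x\|^2\le Kc\Gamma$. The new mean path is $(1-\lambda(t-s))F_{s,t}x$.

By convexity and (4), the potential on this mean path is at most $(1-\lambda(t-s))E+(1/10+Kc)\Gamma/h$. By (1), the noise adds a quadratic term that is whp at most $Kdh$. It also adds a linear term of order $\sqrt{Eh}=o(\Gamma/h)$, because the gradient along the mean path is a bounded combination of $x$, $\Pi x$ and $\mu$. For small $c$, the event

$$\mathcal B=\Big\{\mathcal E_t\le e^{\Gamma/10}\text{ and }\varphi(\theta_t)\le(1-\lambda(t-s))E+\frac\Gamma{5h}\text{ for all }t\in[s,t_b]\Big\}$$

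therefore has probability at least $1/2$ under the new law.

Apply Lemma 1 with $L=\mathcal E_{t_b}1_{\mathcal B}$ for good starting points and $L=0$ otherwise. We may take $\beta_j=e^{E(t_j-s)+0.3\Gamma}$, and at a record $\mathcal M_a\ge N/(4d)$. If there is no further record in $(a,b]$, then $\beta_jZ_{a,j}\le e^{0.3\Gamma}$ throughout. Since $N\ge e^\Gamma$, whp $\mathcal M_b\ge N/(8d)$ for all such pairs $(a,b)$. As $\mathcal M_b\le N\beta_bZ_{a,b}$,

$$Z_{a,b}\,e^{E(t_b-t_a)}\ge e^{-0.3\Gamma}/(8d).\tag{5}$$

If $t_b-t_a=h$, the decrease of the potential on $\mathcal B$ improves (5) by the factor $e^{\lambda Eh(h-\Delta)/2}\ge e^\Gamma$. This would make $b$ a record. So records occur at most $h$ apart, and by (5), $Z_{0,j}e^{Et_j}$ never falls below $e^{-\Gamma}$ times its running maximum. This proves (i) and (ii).

**Confinement.** Take $t_b-t_a\in[1,2]$ and $\rho\ge4\kappa\sqrt d$. A path ending outside the ball of radius $\rho$ about the origin either avoids the ball of radius $\rho/2$, and then has weight at most $e^{-\rho^2/32}$, or travels outward from that ball. Since $F_{s,t}$ is a contraction, (1) gives

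$$\sup_x\mathbb E_{a,x}[w_{a,b};\|\theta_{t_b}\|>\rho]\le e^{Kd-\rho^2/K}.$$

Take $\rho^2$ to be a large multiple of $\gamma^{-1/2}d$. Lemma 1, part (ii) and a union bound give (iii). ∎

### A.5 Proof of Theorem 1(c) (Subexponentially many particles)

Fix $\ell>2$, choose $a$ with $T-t_a\to\ell$, and let $A=\{\|U_T\|^2\le\ell d/2\}$. Since $U$ is a Brownian motion, $\sup_x\mathbb P_{a,x}(A)\le e^{-cd}$ for some $c>0$. By passing to subsequences, it is enough to treat two cases.

If $\log N=o(d\Delta)$, use $w_j\le N\bar w_j$ along each line. Lemma 1 then gives $\Pr(\theta^\star\in A)\le N^{n-a}e^{-cd}\to0$.

If $d\Delta=O(\log N)$, apply Lemma 3(iii) with $\gamma=d^{-1}\log N$. Then $v=K\gamma^{-1/2}$ satisfies $v(\Delta+\gamma)\to0$, and Proposition 1 gives $\Pr(\theta^\star\in A)\to0$.

Thus $\mathcal V>\ell/2$ whp, and $\ell$ is arbitrary. ∎

### A.6 A comparison principle for ancestral paths

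From now on $0<\alpha<\alpha_*$. Shift time so that coalescence occurs at $0$, and write $r=-t$ and $\nu=C-1$. Choose a unit vector $\mathbf e$ in the range of $\Pi$ with $\mu=\kappa\sqrt d\,\mathbf e$, and summarise a state by

$$X=(R,S,M)=d^{-1/2}\big(\|U\|,\ \|V-\langle V,\mathbf e\rangle\mathbf e\|,\ \langle V,\mathbf e\rangle\big).$$

Then $\varphi=d\bar\varphi(X)$, with $\bar\varphi=\frac12(R^2+S^2+(M-\kappa)^2)$, and $\mathcal V$ is the value of $R_0^2$ on $\theta^\star$.

Under the proposal, $X$ is a diffusion in $\mathcal O=(0,\infty)^2\times\mathbb R$ with additive noise $d^{-1/2}\mathrm dB$. For $t<0$, its drift converges locally uniformly to

$$\mathbf b_t=\Big(\frac1{2R},\ \frac\nu{2S}-\frac Sr,\ -\frac Mr\Big).$$

For a continuous path $q$ in $\mathcal O$, define its *action* and its *cost* by

$$I_{s,t}(q)=\frac12\int_s^t|\dot q-\mathbf b(q)|^2,\qquad J_{s,t}(q)=I_{s,t}(q)+\int_s^t\bar\varphi(q).$$

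The action is infinite if $q$ is not absolutely continuous.

We use the following form of the Freidlin–Wentzell estimates (Dembo and Zeitouni, 1998, Section 5.6). Fix a path $q$ on a compact subinterval of $(-\infty,0)$, and $\epsilon>0$. For small $\delta$ and large $d$, consider the probability that $X$ stays within $\delta$ of $q$ on $[s,t]$.

- If the action is finite, it is at most $e^{-d(I_{s,t}(q)-\epsilon)}$ from any starting point.
- If the action is finite, it is at least $e^{-d(I_{s,t}(q)+\epsilon)}$ from any starting point within $\delta/2$ of $q_s$.
- If the action is infinite, it is at most $e^{-d/\epsilon}$.

The first two bounds are uniform over subintervals, by the Markov property and the continuity of $I_{s,t}(q)$ in $(s,t)$.

**Limiting paths.** Let $X^\star$ be the summary of $\theta^\star$, extended constantly before time $-T$. Let $\mathcal K$ be the set of continuous paths $p$ on $(-\infty,0]$ such that $\limsup_d\Pr(X^\star\in\mathcal U)>0$ for every neighbourhood $\mathcal U$ of $p$ in the locally uniform topology.

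Apply Lemma 3 with $\gamma=\min(\alpha/2,1)$, and put $v=K\gamma^{-1/2}$. By Lemma 1, for events $A$ on a window $[-\ell,0]$ starting at step $a$, with $\ell>2$,

$$\Pr(\theta^\star\in A)\le o(1)+e^{K_\ell d}\sup_{\|x\|^2\le vd}\mathbb P_{a,x}(A).\tag{6}$$

By (3), an oscillation of $X$ larger than $\epsilon$ on a block of length $h$ has proposal probability at most $e^{Kd-\epsilon^2d/(Kh)}$. So (6) shows that $X^\star$ is tight and that $\mathcal K$ is locally equicontinuous. The set $\mathcal K$ is closed, and it is bounded by Lemma 3(iii). It is therefore compact, and it supports every limit law of $X^\star$.

For fixed $t<0$, a Gaussian small-ball bound gives $\mathbb P_{a,x}(\min(R_t,S_t)\le\epsilon)\le(K\epsilon)^{d-1}$ for small $\epsilon$. By (6) and the estimates above, every $p\in\mathcal K$ lies in $\mathcal O$ for $t<0$, and has finite action on compact subintervals of $(-\infty,0)$.

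The next proposition limits the advantage that a competitor can gain over an ancestral path. Its statement does not involve the normalising constants, whose limits we do not need to identify.

**Proposition 2 (Comparison).** *Let $p\in\mathcal K$ and $s<t'<0$. Suppose that $p$ is differentiable at $s$, with $\dot p_s\ne\mathbf b_s(p_s)$. Let $q$ be a path of finite action with $q_s=p_s$, whose gain*

$$G(t)=J_{s,t}(p)-J_{s,t}(q)$$

*is positive on $(s,t']$. Then, for every $\gamma\in(0,\min(\alpha,1))$,*

$$G(t')\le\min\{\alpha,\ \gamma+K\gamma^{-2}|t'|\}.$$

*In particular, a gain that is positive on all of $(s,0)$ must tend to zero at $0$.*

*Proof.* Let $h>0$ be small, and let $a,m,b$ be the steps corresponding to $s-h,s,t'$. Rounding times to the mesh changes exponents by $o(d)$. Put $\sigma=|\dot p_s-\mathbf b_s(p_s)|^2/8$ and $\epsilon=\sigma h/4$. Constants $K'$ may depend on $p,q,s,t'$, but not on $h$.

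**Counting lines near $p$.** For small $\delta\le h$, let $N_j$ count the lines at step $j$ that stay within $\delta$ of $p$ from time $s-h$ onwards. By Lemma 1, the upper Freidlin–Wentzell estimate and Markov's inequality, whp

$$Z_{a,j}N_j\le N_a\,e^{-d(J_{s-h,t_j}(p)-\epsilon)},\qquad a\le j\le b.\tag{7}$$

**Finding a surplus of particles.** Let $B$ be the closed ball of radius $K'h$ about $p_s$, and let $Q$ count the particles with $X\in B$ at step $m$. For large $K'$, a proposal started within $\delta$ of $p_t$, at any $t\in[s-h,s]$, stays in $B$ until $s$ whp. Lemma 2 therefore applies on $\{N_b\ge1\}$. Since $m-a=o(d)$, it gives

$$Z_{a,m}Q\ge N_a\,e^{-d(h\sup_B\bar\varphi+\epsilon)}$$

on that event, apart from a set of vanishing probability.

Differentiability at $s$ and the Cauchy–Schwarz inequality give $I_{s-h,s}(p)\ge(4\sigma+o(1))h$ as $h\to0$. Hence $J_{s-h,s}(p)\ge h\sup_B\bar\varphi+3\sigma h$ for small $h$. Combining these bounds with (7),

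$$Z_{m,j}N_j\le Q\,e^{-d(J_{s,t_j}(p)+5\sigma h/2)},\qquad m\le j\le b.\tag{8}$$

**Sending the surplus along $q$.** For $x\in B$, let $q^x=q+x-p_s$. Local Lipschitz continuity of $\mathbf b$ and $\bar\varphi$ gives

$$J_{s,t}(q^x)\le J_{s,t}(q)+K'h\sqrt{t-s}\le J_{s,t}(p)+\sigma h.\tag{9}$$

The second inequality holds when $K'\sqrt{t-s}\le\sigma$ because $G\ge0$. For the remaining times it holds when $h$ is small, because $G$ has a positive minimum there.

By compactness, finitely many thin tubes about the paths $q^x$ suffice for every point of $B$ to start in the inner half of one of them. Assign one such tube to each point. For a start in $B$, let $L$ be the indicator of following the assigned tube, divided by its proposal probability. For other starts let $L=0$.

In Lemma 1 we then have $\mathcal M_m=Q$. The upper estimate on $[t_j,t']$ and the lower estimate on $[s,t']$ allow the choice

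$$\beta_j=\exp\big\{d\big(J_{s,t_j}(q)+K'h\sqrt{t_j-s}+\epsilon\big)\big\}.$$

On $\{N_b\ge1\}$ every $N_j$ is at least one, so (8) and (9) give $\beta_jZ_{m,j}\le Qe^{-\sigma hd}$. By Lemma 1, apart from a set of probability $8ne^{-\sigma hd}$, we have $Q/2\le\mathcal M_b\le N\beta_bZ_{m,b}$. Substituting into (8), whp

$$N_b/N\le e^{-d(G(t')-K'h)}.\tag{10}$$

**Conclusion.** Since $p\in\mathcal K$, the probability that $Y$ descends from one of these $N_b$ lines does not tend to zero. As this requires $N_b\ge1$, (10) gives $G(t')\le\alpha+K'h$.

By Lemma 1 and $w_j\le1$, the fraction of final particles descending from these lines, multiplied by $Z_{b,n}$, has conditional mean at most $N_b/N$. With Lemma 3(i) and (10), this gives $G(t')\le\gamma+K\gamma^{-2}|t'|+K'h$. Now let $h\downarrow0$. ∎

### A.7 Proof of Theorem 1(b) (Below the threshold)

Fix $p=(R,S,M)\in\mathcal K$. Since $\mathcal K$ is compact and supports every limit law, it suffices to prove that $R_0>1$ and that $R_0^2\asymp\alpha^{-1/2}$. Define

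$$\Psi_t=\tfrac12\tanh(r)R^2+\tfrac12\big(\coth r-\tfrac1r\big)(S^2+M^2)-\kappa\tanh(r/2)M,$$

$$\Upsilon_t=\psi(R^2)+\nu\,\psi\Big(\frac{(1+r)S^2}{\nu r}\Big)+\frac{1+r}{2r}\Big(M-\frac{\kappa r}{1+r}\Big)^2.$$

Direct differentiation shows that $-\partial_t\Psi-\mathbf b\cdot\nabla\Psi+\frac12|\nabla\Psi|^2$ and $\partial_t\Upsilon+\mathbf b\cdot\nabla\Upsilon+\frac12|\nabla\Upsilon|^2$ both equal $\bar\varphi$ plus a function of time. Thus, up to terms that do not depend on $q$,

$$J_{s,t}(q)=\Psi_s(q_s)-\Psi_t(q_t)+\tfrac12\int_s^t|\dot q-\mathbf b+\nabla\Psi|^2,\tag{11}$$

$$J_{s,t}(q)=\Upsilon_t(q_t)-\Upsilon_s(q_s)+\tfrac12\int_s^t|\dot q-\mathbf b-\nabla\Upsilon|^2.\tag{12}$$

Call the last term of (11) the *defect*. All these expressions are sums over the three coordinates. In the variables $(y,z,M)=(R^2,S^2,M)$, both $J_{s,t}$ and $\Upsilon_t$ are convex. For example, the action density of $z$ is $(\dot z-\nu+2z/r)^2/(8z)$.

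The paths with zero defect are

$$y=y^*+c_1\cosh^2r,\qquad z=z^*+c_2\sinh^2r,\qquad M=M^*+c_3\sinh r,$$

where

$$y^*=\tfrac12(1+e^{-2r}),\qquad z^*=\tfrac\nu2(1-e^{-2r}),\qquad M^*=\kappa(1-e^{-r}).$$

The only bounded one has $c_1=c_2=c_3=0$. We call it $p^*$.

**Step 1: $R_0\ge1$, with equality only if $y\equiv y^*$.** Let $\chi=(y-y^*)/\cosh^2r$. Its derivative has the sign of $\dot R-1/(2R)+\tanh(r)R$.

Suppose that $\dot\chi_s<0$ at a point of differentiability of $p$. Then $\dot p_s\ne\mathbf b_s(p_s)$. Let $R^\circ$ be the zero-defect continuation of $R$ from $s$, and replace $R$ by $\max(R,R^\circ)$. This removes the defect of $R$ on $\{R<R^\circ\}$, a set containing an interval to the right of $s$. It does not decrease $\Psi_t$. By (11), the gain is bounded below by a positive nondecreasing function on $(s,0)$, which contradicts Proposition 2.

So $\chi$ is nondecreasing. It vanishes at $-\infty$ because $p$ is bounded, and $\chi_0=R_0^2-1$.

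**Step 2: if $y\equiv y^*$, then $p=p^*$.** Otherwise $(S,M)$ has positive defect on some interval $(s',0)$. Choose a point of differentiability $s<s'$. Since $y\equiv y^*$, we have $\dot p_s\ne\mathbf b_s(p_s)$. We build a competitor from two changes.

First, from time $s$, let its first coordinate solve

$$\dot{\widetilde R}=1/(2\widetilde R)-\tanh(r)\widetilde R+\epsilon.$$

Then $\widetilde R_t-R_t$ is at least a positive constant times $\epsilon(t-s)$. By (11), for some $c>0$ this change gains at least

$$(t-s)\big(c\epsilon\tanh r-\epsilon^2/2\big).$$

Second, let $p^\circ$ be the zero-defect continuation of $p$ from $s'$. After $s'$, replace $(z,M)$ by $(1-\epsilon^{3/2})(z,M)+\epsilon^{3/2}(z^\circ,M^\circ)$. By convexity, this gains at least

$$\epsilon^{3/2}\big(J_{s',t}(p)-J_{s',t}(p^\circ)\big).$$

By (11), the bracket is bounded below. It exceeds a positive constant on some interval $[t'',0)$, because $\Psi_t\to0$ uniformly on bounded sets as $t\uparrow0$.

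For small $\epsilon$, the first change makes the total gain positive on $(s,t'']$. The second keeps it bounded away from zero on $[t'',0)$. This contradicts Proposition 2.

**Step 3: if $p^*\in\mathcal K$, then $\alpha\ge\alpha_*$.** The integral in (12) vanishes on solutions of

$$\dot y=2y-1,\qquad\dot z=2z-\nu,\qquad\dot M=M-\kappa.\tag{13}$$

The path $p^*$ is such a solution, and $\Upsilon_t(p^*_t)=H(r)$. Fix $t'=-r'<0$, and let $\hat p$ be the solution that reaches the zero of $\Upsilon_{t'}$ at time $t'$. Explicitly,

$$\hat y-y^*=e^{-2r}A_1(r'),\qquad\hat z-z^*=\nu e^{-2r}A_2(r'),\qquad M^*-\hat M=\kappa e^{-r}A_3(r'),$$

where

$$A_1(r)=\frac{e^{2r}-1}2,\qquad A_2(r)=\frac12+\frac{(r-1)e^{2r}}{2(1+r)},\qquad A_3(r)=\frac{e^r}{1+r}-1.$$

Each $A_i$ vanishes at $0$ and is strictly increasing. Replacing $A_i(r')$ by $A_i(r)$ in these formulae gives the zero of $\Upsilon_t$. So for $r\ge r'$, coordinate $i$ of $\hat p_t$ lies a fraction $A_i(r')/A_i(r)\le1$ of the way from $p_t^*$ to that zero. Writing $H_i$ for the three terms of $H$, convexity gives

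$$\Upsilon_t(p^*_t)-\Upsilon_t(\hat p_t)\ge\sum_i\frac{A_i(r')}{A_i(r)}H_i(r)\ge c\Big(e^{-2r}+\frac{\kappa^2e^{-r}}{1+r}\Big),\tag{14}$$

with $c=c(r')>0$.

Take $s<t'-1$ and $\omega_t=\min(t-s,1)$, and let $q=(1-\omega)p^*+\omega\hat p$ in the variables $(y,z,M)$. Since (13) is affine, $q$ solves it up to the error $\dot\omega(\hat p-p^*)$. By (12) and convexity,

$$G(t)\ge\omega_t\Big(\Upsilon_t(p^*_t)-\Upsilon_t(\hat p_t)-K'(e^{4s}+\kappa^2e^{2s})\Big),$$

where $K'$ does not depend on $s$. By (14), this is positive on $(s,t']$ once $s$ is sufficiently negative. Proposition 2 gives $G(t')\le\alpha$, and letting $s\to-\infty$ gives $H(r')\le\alpha$. As $r'$ is arbitrary, $\alpha_*\le\alpha$.

Since $\alpha<\alpha_*$, Steps 1–3 show that $R_0>1$.

**Step 4: the upper bound.** Let $u=\dot R-1/(2R)$, and now write $R^\circ_t=(R_s^2+t-s)^{1/2}$ for the continuation from $s$ with zero action. If $u_s>0$ at a point of differentiability of $p$, replacing $R$ by $\min(R,R^\circ)$ gives a positive nondecreasing gain. This contradicts Proposition 2, so $u\le0$ almost everywhere. Hence $\dot y\le1$, and Lemma 3(iii) gives $\sup_{t\le0}R_t^2\le K\alpha^{-1/2}$.

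**Step 5: the lower bound.** Since $R_0>1$, we may assume that $\alpha\le1$. Take a window $[t_0,t_0+h]\subset(-\infty,0)$ with $h=\sqrt\alpha$, and let $A=\frac12\int u^2$ over the window. For any $s$ in the window, $R$ and $R^\circ$ are at most $\bar R=K\alpha^{-1/4}$ there, and

$$0\le R^\circ-R\le\int|u|\le\sqrt{2hA}.$$

Replacing $R$ by $R^\circ$ therefore gains at least $P(t)-P(s)$, where

$$P(t)=\int_{t_0}^t\big(\tfrac12u^2-\bar R\sqrt{2hA}\big).$$

Suppose that $P(t_0+h)>\alpha$, and let $s$ be the last time at which $P$ takes a given level in $(0,P(t_0+h)-\alpha)$. An absolutely continuous function maps null sets to null sets. So for almost every level, $p$ is differentiable at $s$ and $\frac12u_s^2-\bar R\sqrt{2hA}=\dot P(s)\ge0$, which forces $u_s\ne0$. The gain is then positive after $s$ and ends above $\alpha$, contradicting Proposition 2.

Thus $A\le\alpha+\bar Rh\sqrt{2hA}$, which gives $A\le2\alpha+2\bar R^2h^3\le K\alpha$. Hence $\int|u|\le K\alpha^{1/4}h$. As $R\le R_{t_0}+1$ on the window,

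$$R_{t_0+h}-R_{t_0}\ge h\Big(\frac1{2(R_{t_0}+1)}-K\alpha^{1/4}\Big).$$

Over one window, $R$ therefore increases by at least $K\alpha^{3/4}$ if $R_{t_0}+1\le\alpha^{-1/4}/(4K)$, and it never decreases by more than $K$. Iterating from the distant past and using continuity at $0$,

$$R_0\ge\alpha^{-1/4}/(4K)-1-K.$$

Together with $R_0>1$, this gives $R_0^2\ge K^{-1}\alpha^{-1/2}$ for a larger constant $K=K(C,\kappa)$. ∎
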